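# Diversity Sets a Deadline for Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuum of long-lived players with diverse tastes face a bandit and observe each other's actions. We ask whether there is a date by which they must have learned, whatever the state space, prior, payoff distributions and equilibrium. With additive tastes and bounded noise, there is. For any number of arms, the average welfare loss in period $t$ is at most of order $t^{-2/5}$, up to a logarithmic factor. With two arms, we show that this exponent cannot be improved. The worst-case time needed to bring the loss below $\varepsilon$ is therefore $\varepsilon^{-5/2}$, up to logarithms.

**Keywords:** Multi-armed bandit; Social learning; Heterogeneous players; Speed of learning

**JEL Codes:** C73, D82, D83

## 1 Introduction

A player who faces a bandit alone may abandon the best arm forever (Rothschild [1974]). Letting identical players watch each other does not remove this risk (Aoyagi [1998], Camargo [2014]). Cunha and Monte [2023] show that diversity does: when preferences are sufficiently varied, players in a two-armed bandit learn the state in the limit.

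Their proof is an induction on a finite ordered set of states. The worst state is identified first, then the states just above it, and so on. Each step takes an unspecified time, and there are as many steps as states. This leaves open the possibility that a diverse population stays far from efficiency for as long as one likes, provided the environment is sufficiently unfavorable.

We ask whether diversity sets a *deadline*. Fix the distribution of tastes and the discount factor. Is there a date by which the average loss is below $\varepsilon$ in every environment and every equilibrium? If so, how late is it? A homogeneous population has no such date.

We study the case in which the expected payoff of an arm is the sum of an unknown common quality and a private taste. Our main result is that a deadline exists for any number of arms, and that with two arms it is $\varepsilon^{-5/2}$ up to logarithmic factors.

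The exponent has the following explanation. Suppose the loss is about $\varepsilon$. Then a mass of order $\varepsilon$ of nearly indifferent players can each gain about $\varepsilon$ by experimenting, and this gain must show up as information in the shares of the arms. As others absorb the information, a mass of order $\varepsilon$ changes arms every $\varepsilon^{-2}$ periods. A player who has used two arms for a long time knows which she prefers, so lasting changes are corrections. Only a mass of order $\sqrt\varepsilon$ needs correcting. Hence there is room for only $\varepsilon^{-1/2}$ such rounds.

To show that all these rounds may be needed, we build an environment in which news arrives slowly. At every date, the news leaves nearly indifferent players slightly pessimistic about the arm they are not using, and this keeps them from trying it.

### 1.1 Related Literature

The model is that of Camargo [2014] and Cunha and Monte [2023]. Relative to the latter, we specialize to additive tastes with a regular density and a positive discount factor. We allow any number of arms, and we replace the limit theorem by a uniform rate.

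The speed of learning from others has mostly been studied for a given information structure, with signals that do not depend on actions. Vives [1993] and Amador and Weill [2012] obtain rates in Gaussian economies where a continuum of agents observe aggregate behavior with noise. Harel et al. [2021] and Huang et al. [2024] study finite groups of long-lived agents. In our model information must be produced by experimentation, and the bound covers all priors at once.

Diversity can make greedy play perform well when past *payoffs* are shared (Kannan et al. [2018], Bastani et al. [2021]). Koh and Li [2026] characterize approximate long-run efficiency with limited taste dispersion and public evidence. Banihashem et al. [2026] find linear regret for forward-looking agents with identical preferences. Our players never see anyone else's payoff.

We borrow several tools. Comparing equilibrium welfare with that of an imitator is the improvement principle of Banerjee and Fudenberg [2004]. We combine it with the convex duality of discrete choice (see Chiong et al. [2016]). The bound on the total cost of experimentation used in Lemma 4 follows Rosenberg et al. [2010]. Our slow environment uses a prior of the two-envelope type (Nalebuff [1989]) and the secret sharing scheme of Shamir [1979].

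## 2 Model

Players form a nonatomic probability space $(I,\mathcal I,\lambda)$. There are $K\ge2$ arms and a finite set of states $\Theta=\Theta_1\times\dots\times\Theta_K$. Arm $k$ has quality $q_k=q_k(\theta_k)\in[0,1]$. The common prior on $\Theta$ is arbitrary.

Player $i$ knows her taste $x^i\in\mathbb R^K$. Each pull of arm $k$ gives her an independent draw from a finitely supported distribution $g^i(\cdot|k,\theta_k)$. This payoff has mean $x^i_k+q_k(\theta_k)$ and lies within distance $1$ of its mean. We call the states, qualities, prior and payoff distributions an *environment*.

Diversity means that, for some constants $\underline f,\bar f>0$,

$$x_k-x_l \text{ has a density bounded by } \bar f, \text{ for all } k\ne l, \tag{D1}$$

$$(x_k-x_K)_{k<K} \text{ has a density that is at least } \underline f \text{ on } [-3,3]^{K-1}. \tag{D2}$$

Logit and probit tastes satisfy both conditions. If $K=2$ and each $q_k$ is strictly increasing, assumptions A1–A3 of Cunha and Monte [2023] hold.

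In period $t=1,2,\dots$, player $i$ chooses an arm $a^i_t$, receives her payoff, and observes the choice of one randomly drawn anonymous player. Let $m_t=m_t(\theta)$ be the vector of shares, with coordinates $\int \Pr(a^i_t=k|\theta)\,d\lambda$. Given $\theta$, her observation in period $t$ is an independent draw from $m_t(\theta)$. Payoffs are discounted by $\delta\in(0,1)$.

**Definition 1** (Equilibrium). *An equilibrium is a measurable strategy profile in which almost every player maximizes her expected discounted payoff, given the shares that the profile generates.*

**Definition 2** (Loss and Deadline). *The loss in period $t$ is*
$$L_t=\int \mathbb E\Big[\max_k (x^i_k+q_k)-\big(x^i_{a^i_t}+q_{a^i_t}\big)\Big]d\lambda .$$
*The deadline $T^*(\varepsilon)$ is the first date from which $L_t\le\varepsilon$ holds in every equilibrium of every environment.*

Throughout, $c$ and $C$ are positive constants that depend only on $K,\delta,\underline f,\bar f$ and may change from line to line. Norms are Euclidean.

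## 3 Results

We obtain the deadline from five lemmas and then show that it is sharp. Proofs are in Appendix A.

Choices depend only on differences in quality, so let $v$ be the vector $q$ minus the average of its coordinates. It belongs to the convex set
$$B=\Big\{p\in\mathbb R^K:\sum_kp_k=0,\ |p_k-p_l|\le1 \text{ for all } k,l\Big\}.$$
Define $W(p)=\int[\max_k(x_k+p_k)-\max_kx_k]\,d\lambda$. Its gradient $s(p)$ is the vector of shares that results when everyone takes the qualities to be $p$.

Our first lemma records what we need from diversity. For $k\neq l$, let $S(p,k,l,w)$ be the set of tastes for which, at qualities $p$, arm $l$ is best, arm $k$ is second, and the gap between them is less than $w$.

**Lemma 1** (Responsive demand).

1. *$\lambda\{x\in S(p,k,l,w)\}\ge\underline fw$ for $p\in B$ and $0\le w\le1$.*
2. *$|s(p)-s(p')|\le C|p-p'|$ for $p,p'\in\mathbb R^K$.*
3. *$|p-p'|\le C|s(p)-s(p')|$ for $p,p'\in B$.*

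Fix an equilibrium. Consider an *observer* who never pulls an arm but sees one random action in each period. Write that action as a unit vector $Y_t$, and define
$$p_t=\mathbb E[v|Y_1,\dots,Y_{t-1}],\qquad V_t=\mathbb E|v-p_t|^2,\qquad U_t=\mathbb E[W(v)-W(p_t)].$$
The error $V_t$ is nonincreasing. The number $U_t$ is the loss of a population that acts myopically on the observer's information. Part 2 of Lemma 1 gives $U_t\le CV_t$. We also set
$$\gamma_t=\mathbb E|p_{t+1}-p_t|,\qquad \rho_t=\mathbb E|m_t-s(p_t)|^2 .$$

For given shares, welfare is highest when players are sorted by taste. Players can therefore outperform the observer only if the shares contain something he does not know. His belief must then move.

**Lemma 2** (Private gains become visible). *$U_t-L_t+c\rho_t\le\gamma_t$.*

Players do outperform the observer. Whatever he believes, some of them are so close to indifference that an experiment is nearly free.

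**Lemma 3** (Experimentation at the margin). *$(1-\delta)\sum_{r\ge0}\delta^rL_{t+r}\le U_t-cV_t^2$.*

In particular,
$$L_t\le CV_t\le C. \tag{1}$$
Thus shifting a finite interval of dates $J$ by $r$ changes $\sum_{t\in J}L_t$ by at most $Cr$. Summing Lemma 3 over $J$ gives $\sum_J(U_t-L_t)\ge c\sum_JV_t^2-C$. Together with Lemma 2, this yields
$$\sum_{t\in J}(V_t^2+\rho_t)\le C\Big(1+\sum_{t\in J}\gamma_t\Big). \tag{2}$$

It remains to show that the observer's belief cannot move much. We start with the shares. Apart from short trials, a player moves only to arms that are truly better for her.

**Lemma 4** (Lasting switches are corrections). *For integers $T\ge2$ and $1\le n\le T$,*
$$\sum_{t=2T}^{3T-1}\mathbb E|m_{t+n}-m_t|\le C\big(\sqrt{T\log T}+n\sqrt{V_T}\big).$$

Beliefs track shares, so Lemma 4 limits the net change in beliefs over $n$ periods. For a martingale, this also limits the movement in between.

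**Lemma 5** (Net movement bounds gross movement). *For all $t,n\ge 1$ and $T\ge2$,*
$$\sum_{\tau=t}^{t+n-1}\gamma_\tau\le\sqrt n\,\min\Big\{\sqrt{V_t},\ C\log T\cdot\mathbb E|p_{t+n}-p_t|+C/T\Big\}.$$

Combining (2) with Lemmas 4 and 5 gives our main result.

**Theorem 1** (Uniform Learning). *In every equilibrium of every environment, for all $t\ge2$,*
$$L_t+V_t\le C\left(\frac{\log^2t}{t}\right)^{2/5}.$$

We now turn to sharpness. Take two arms whose qualities lie on a grid of $N$ steps and differ by at most one step. Knowing one arm then says almost nothing about which is better, and staying with one's favorite arm produces an average loss of order $N^{-2}$.

Divide the states in which the arms differ into layers, whose number is proportional to $N$. News reveals the layers one at a time. While a layer is pending, the mass $N^{-2}$ of nearly indifferent players hear whether the state is in that layer *and* favors the other arm. A negative answer makes them just pessimistic enough not to experiment. They are so few that their reaction to a positive answer takes about $N^4$ periods to detect. The next layer arrives before then, so the standstill lasts about $N^5$ periods.

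**Theorem 2** (Slow Learning). *Let $K=2$, and fix any $\delta\in(0,1)$ and any tastes satisfying (D1)–(D2). For every sufficiently large $T$, there is an environment with a full-support prior and strictly increasing $q_1,q_2$ in which every equilibrium satisfies*
$$L_t\ge c\,(T\log T)^{-2/5}\qquad\text{for all }2\le t\le T.$$

The two theorems immediately give the following.

**Corollary 1** (The Deadline). *With two arms, for small $\varepsilon$,*
$$\frac{c\,\varepsilon^{-5/2}}{\log(1/\varepsilon)}\le T^*(\varepsilon)\le C\varepsilon^{-5/2}\log^2(1/\varepsilon),$$
*and the worst-case cumulative loss $\sum_{t\le T}L_t$ is $T^{3/5}$ up to logarithmic factors. The upper bounds hold for every $K$.*

For comparison, a single bandit algorithm can guarantee cumulative loss of order $\sqrt T$ (Audibert and Bubeck [2009]). Diversity removes the linear loss that a homogeneous population can suffer, but it does not reach this benchmark.

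The environment in Theorem 2 uses correlated arms and specially designed payoff distributions. We leave open the exact exponent for independent arms, as well as the case $\delta=0$.

## Appendix A Proofs

### A.1 Proof of Lemma 1

*Part 1.* Consider the tastes that satisfy
$$0<(x_l+p_l)-(x_k+p_k)<w,\qquad 0<(x_k+p_k)-(x_r+p_r)<1\quad(r\ne k,l).$$
They belong to $S(p,k,l,w)$, and all their taste differences lie in $[-3,3]$. In the coordinates $(x_r-x_K)_{r<K}$ they form a set of volume $w$, since the change of coordinates has determinant $\pm1$. Now apply (D2).

*Part 2.* A player chooses differently at $p$ and $p'$ only if some $x_k-x_l$ lies between $p_l-p_k$ and $p'_l-p'_k$. Apply (D1).

*Part 3.* Let $u=p-p'\neq0$. Let $u_k$ and $u_l$ be its largest and smallest coordinates, and put $d=u_k-u_l\le2$. A player who chooses $a$ at $p$ and $a'$ at $p'$ has $u_a\ge u_{a'}$, by revealed preference. Players in $S(p',k,l,d/2)$ choose $l$ at $p'$ and $k$ at $p$. Hence
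$$(s(p)-s(p'))\cdot u\ge\underline fd^2/2\ge\underline f|u|^2/(2K),$$
where the last step uses $\sum_r u_r=0$. The Cauchy–Schwarz inequality completes the proof. □

### A.2 Proof of Lemma 2

For every $p'\in\mathbb R^K$ and every arm $a$, we have $x_a\le\max_k(x_k+p'_k)-p'_a$. The period-$t$ loss in state $\theta$ is therefore at least
$$W(v)-W(p')+m_t\cdot(p'-v).$$
Let $\beta$ be the Lipschitz constant in part 2 of Lemma 1. Take $p'=p_t+u$ with $u=(m_t-s(p_t))/\beta$. Since $W(p')\le W(p_t)+s(p_t)\cdot u+\beta|u|^2/2$, taking expectations gives
$$L_t\ge U_t+\rho_t/(2\beta)-\mathbb E[m_t\cdot(v-p_t)].$$
Given the state and past observations, $Y_t$ has mean $m_t$. Thus
$$\mathbb E[m_t\cdot(v-p_t)]=\mathbb E[Y_t\cdot(v-p_t)]=\mathbb E[Y_t\cdot(p_{t+1}-p_t)]\le\gamma_t.\qquad\square$$

### A.3 Proof of Lemma 3

A player's observations of others have the same joint law with $\theta$ as the observer's. Let her follow her equilibrium strategy before $t$. Then, from those observations alone, let her compute $p_t$ and a pair $k\neq l$ that maximizes the conditional variance of $v_k-v_l$. Call this variance $\nu\le1$. The coordinates of $v-p_t$ sum to zero, so $\mathbb E\nu\ge V_t/K$.

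If everyone played the best arm at $p_t$ forever, the loss in each period would be $U_t$. Modify this plan for tastes in $S(p_t,k,l,w)$, where $w=\delta^2\nu/24$. Such a player pulls $k$ at $t$ and $l$ at $t+1$. From the two payoffs she forms
$$Z=(y_t-x_k)-(y_{t+1}-x_l)\in[-3,3].$$
At $t+2$ she pulls $k$ with probability $(3+Z)/6$ and $l$ otherwise. Afterwards she pulls $l$.

Given the state and her earlier observations, $Z$ has mean $v_k-v_l$. Relative to always playing $l$, her conditional expected gain is thus at least $-w$ at $t$ and at least $\nu/6-w$ at $t+2$. The discounted gain is at least $\delta^2\nu/6-2w=\delta^2\nu/12$.

By Lemma 1, the aggregate gain is at least $\underline f\delta^4\,\mathbb E\nu^2/288\ge cV_t^2$. Equilibrium strategies do at least as well as these deviations. □

### A.4 Proof of Lemma 4

Fix a player who uses an optimal strategy. Let $\bar q_{k,t}$ be the expectation of $q_k$ given her entire history before $t$.

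*Step 1: the cost of experimentation.* Put $\mu_t=\max_k(x_k+\bar q_{k,t})$ and $e_t=\mu_t-(x_{a_t}+\bar q_{a_t,t})\ge0$. From $t$ on she could play a myopically best arm forever, so
$$\mathbb E\mu_t/(1-\delta)\le\sum_{r\ge0}\delta^r\,\mathbb E[\mu_{t+r}-e_{t+r}].$$
Hence $\mathbb Ee_t\le\sum_{r\ge1}\delta^r\,\mathbb E[\mu_{t+r}-\mu_t]$. All $\mu_t$ lie in one interval of length $1$. Summing over $t$ and telescoping, we find that $G=\sum_te_t$ satisfies $\mathbb EG\le\sum_r r\delta^r\le C$.

*Step 2: accuracy.* Draw each arm's sequence of payoffs in advance. Let $\hat q_{k,N}$ be the average of the first $N$ payoffs of arm $k$, minus $x_k$, and put $r_N=\sqrt{6\log T/N}$. Let $F$ be the event that $|\hat q_{k,N}-q_k|>r_N$ for some $k$ and some $N\le4T$.

Hoeffding's inequality gives $\Pr(F)\le8K/T^2$. By Doob's maximal inequality, her posterior probability of $F$ ever exceeds $1/T$ with probability at most $8K/T$. Moreover, $|\hat q_{k,N}-q_k|\le1$ always. So, outside an event of probability at most $16K/T$,
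$$|\bar q_{k,t}-q_k|\le2r_N+1/T\le3r_N \tag{3}$$
whenever $t\le4T$ and arm $k$ was pulled $N\ge1$ times before $t$.

*Step 3: familiar arms.* Let $\Delta=\min_{k\ne l}|x_k+q_k-x_l-q_l|$. By (D1), $\lambda\{\Delta\le z\}\le Cz$ in every state. Call an arm *familiar* once it has been pulled $\kappa=\lceil864\log T/\Delta^2\rceil$ times. For such an arm the bound in (3) is at most $\Delta/4$.

Let $b_t$ be the familiar arm with the highest true mean at $t$, with $b_t=\emptyset$ if there is none. Let $X$ count the dates $t\le4T$ with $a_t\ne b_t$. At such a date, either $a_t$ is unfamiliar or, under (3), $e_t\ge\Delta/2$. So (3) implies $X\le K\kappa+2G/\Delta$.

Use $X\le4T$ when (3) fails or when $\Delta\le z:=\sqrt{\log T/T}$. Since $\int_{\Delta>z}\Delta^{-2}d\lambda\le C/z$ in every state,
$$\int\mathbb EX\,d\lambda\le C\Big(1+Tz+\frac{\log T}{z}\Big)\le C\sqrt{T\log T}. \tag{4}$$

*Step 4: counting switches.* The arm $b_t$ changes at most $K$ times, and never after it equals her best arm. The number of $t\in[2T,3T)$ with $a_t\ne a_{t+n}$ is therefore at most
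$$2X+Kn\cdot\mathbf 1\{b_{2T}\text{ is not her best arm}\}.$$
If $b_{2T}$ is not her best arm, neither is any earlier $b_t$. Every date in $[T,2T)$ is then either counted in $X$ or a date on which she uses a suboptimal arm. If $X'$ counts the latter dates, the indicator is at most $(X+X')/T$.

The expected mass of players on a suboptimal arm at $t$ is at most $\inf_{z>0}(Cz+L_t/z)\le C\sqrt{L_t}$. By (1), $\int\mathbb EX'd\lambda\le CT\sqrt{V_T}$. Finally, $|m_{t+n}-m_t|$ is at most twice the mass of players with $a_t\ne a_{t+n}$. The lemma follows from (4) and $n\le T$. □

### A.5 Proof of Lemma 5

The first bound follows from Cauchy–Schwarz and $\mathbb E|p_{\tau+1}-p_\tau|^2=V_\tau-V_{\tau+1}$.

For the second we use Burkholder [1973, Theorem 3.1]: if a martingale starts at zero and ends at $Z$, and $R^2$ is the sum of its squared increments, then $\Pr(R>z)\le3\,\mathbb E|Z|/z$ for all $z>0$.

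Apply this to one coordinate of $p_\tau-p_t$, for $t\le\tau\le t+n$. Here $|Z|\le2$, so $\mathbb ER^2=\mathbb EZ^2\le2\,\mathbb E|Z|$. Integrate $\Pr(R>z)$ separately over $[0,1/T]$, $[1/T,1]$ and $[1,\infty)$, using Chebyshev's inequality on the last range. This gives
$$\mathbb ER\le1/T+(3\log T+2)\,\mathbb E|Z|.$$
The sum of the absolute increments is at most $\sqrt nR$. Adding over coordinates completes the proof. □

### A.6 Proof of Theorem 1

Fix $T\ge2$ and $1\le n\le T$. Write $\ell=\log T$, $J=[2T,3T)$ and $\Gamma=\sum_{t\in J}\gamma_t$. Let $J'$ be the set of $t$ with $t,t+n\in J$.

By Lemma 1, $|p_{t+n}-p_t|$ is at most $C$ times
$$|m_{t+n}-m_t|+|m_t-s(p_t)|+|m_{t+n}-s(p_{t+n})|.$$
Lemma 4, Cauchy–Schwarz and (2) then give
$$\sum_{t\in J'}\mathbb E|p_{t+n}-p_t|\le C\Big(\sqrt{T\ell}+n\sqrt{V_T}+\sqrt{T(1+\Gamma)}\Big).$$

Each date in $J$, other than the first $n$ and the last $n$, lies in exactly $n$ windows $[t,t+n)$ with $t\in J'$. Apply the first bound of Lemma 5 to the two ends and the second bound to these windows:
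$$\Gamma\le2\sqrt{nV_T}+C+\frac{C\ell}{\sqrt n}\Big(\sqrt{T\ell}+n\sqrt{V_T}+\sqrt{T(1+\Gamma)}\Big).$$
The term containing $\Gamma$ on the right is at most $(1+\Gamma)/2+C\ell^2T/n$. Since $n\le T$, we obtain $1+\Gamma\le C(\ell\sqrt{nV_T}+\ell^2T/n)$. By (2) and the monotonicity of $V_t$,
$$V_{3T}^2\le C\big(\ell\sqrt{nV_T}/T+\ell^2/n\big).$$

Put $\varepsilon_T=(\ell^2/T)^{2/5}\le1$ and choose $n=\lceil\ell^2/\varepsilon_T^2\rceil=\lceil T\sqrt{\varepsilon_T}\rceil\le T$. Then $V_{3T}^2\le C(\varepsilon_T^{3/2}\sqrt{V_T}+\varepsilon_T^2)$. Because $\varepsilon_T\le3^{2/5}\varepsilon_{3T}$,
$$(V_{3T}/\varepsilon_{3T})^2\le C\big(\sqrt{V_T/\varepsilon_T}+1\big).$$
By induction, $V_T/\varepsilon_T\le C$ along $T=2,6,18,\dots$. Monotonicity of $V_t$ extends the bound to all $t\ge2$, and (1) gives the bound on $L_t$. □

### A.7 Proof of Theorem 2

Write $x=x_1-x_2$. A player's *home arm* is $1$ if $x>0$ and $2$ if $x<0$. For large $N$, set
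$$\sigma=\frac1{2N},\qquad w=\frac{16}{N^2},\qquad M=\Big\lfloor\frac{(1-\delta)N}{100}\Big\rfloor,\qquad n=\Big\lfloor\frac{c_0N^4}{\log N}\Big\rfloor,$$
where $c_0\in(0,1)$ is a small constant chosen below. A player is *marginal* if $|x|\le w$. For $j=1,\dots,M$, *phase* $j$ consists of periods $(j-1)n+2,\dots,jn+1$. Note that $Mn\le N^5$.

*Scenarios.* An arm at level $h\in\{0,\dots,N\}$ has quality $1/4+h\sigma$. A *scenario* is drawn with probability proportional to the following weights.

- For each $h$ there is a *tie*, with levels $(h,h)$ and weight $N$.
- For each *layer* $j\in\{1,\dots,M\}$ and each $h<N$ there are two scenarios, with levels $(h,h+1)$ and $(h+1,h)$. Each has weight $\omega_j(h)=\min\{1,\max\{0,h/10-j\}\}$.

Discard scenarios of weight zero, and set $\omega_j(-1)=\omega_j(N)=0$. The total weight is at most $2N^2$.

*News.* Define three secrets for each $j$. The bit $\psi_j^0$ equals $1$ if the scenario is in a layer below $j$. For $k=1,2$, the bit $\psi_j^k$ equals $1$ if the scenario is in layer $j$ and arm $k$ has the lower level. Every player is *entitled* to the bits $\psi^0_j$. A marginal player with home arm $k$ is also entitled to the bits $\psi_j^k$.

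Fix a finite field with more than $N^{22}$ elements. For each secret with index $j$, draw a polynomial of degree at most $(j-1)n$. Its constant term is the secret, and its other coefficients are independent and uniform. A *state* is a scenario together with these $3M$ polynomials. Let $\Theta_1$ and $\Theta_2$ be copies of the set of states. For now the prior is supported on the diagonal. We perturb it at the end.

*Payoffs.* Each pull of either arm generates a *message*. It contains the level of the player's home arm, a fresh uniformly drawn nonzero point of the field, and the values at that point of the polynomials to which she is entitled. Label the possible messages by distinct numbers $\zeta\in(0,1/4)$. Arm $k$ pays
$$x_k+\xi\pm\zeta,$$
where $\xi$ is a Bernoulli coin with mean $q_k$ and the sign is fair. Given the state, the coin, sign and message are independent. This payoff has the required mean and range, and it reveals both the coin and the message.

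Values at $(j-1)n+1$ distinct points determine a polynomial with index $j$. Values at fewer distinct nonzero points are uniform and independent of its constant term. Thus, as long as her points are distinct, a player learns her secrets with index $j$ exactly at the start of phase $j$. Her messages have the same likelihood in all scenarios that agree with her home level and with the secrets she has learned.

*Behavior.* A state is *live* in phase $j$ if its scenario is a tie or lies in a layer at least $j$. A player's *prescribed* arm in phase $j$ is her home arm $k$, unless she is marginal and $\psi_j^k=1$, in which case it is the other arm.

**Lemma 6** (No experimentation). *For large $N$, in every equilibrium, every period of phase $j\le M$ and every state live in phase $j$, all but a mass $N^{-10}$ of players use their prescribed arm.*

*Proof.* Let $m^*=\lambda\{x<0\}\in[3\underline f,1-3\underline f]$ and $R=\sqrt{32n\log N}$. Call a history *regular* if:

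- its field points are distinct; and
- in every initial segment of every phase so far, the number of observations of arm $2$ is within $R$ of $m^*$ times the length of the segment.

We show by induction on $t$ that the lemma holds at $t$, and that optimal strategies choose the prescribed arm at every regular history reached at $t$ in a live state. Let $t$ be in phase $j$.

*Step 1: most histories are regular.* By the induction hypothesis, the past shares of arm $2$ from period $2$ on are within $N^{-10}$ of $m^*$ in every live state, with one exception. During phase $j$, in a state of layer $j$, they are within $N^{-10}$ of a constant $m^*+d$ with $|d|\le\bar fw$.

For large $N$ we have $n(\bar fw+N^{-10})\le R/2$. By Hoeffding's inequality and a union bound, the history in a live state is irregular with probability at most
$$N^{10}/N^{22}+2N^5e^{-R^2/(2n)}\le N^{-10}/2 .$$

*Step 2: beliefs.* Fix a regular history reached in a live state. The first period's shares do not depend on the state. Divide the likelihood of the later observations of others by their likelihood under the constant share $m^*$.

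In ties and in layers above $j$, this ratio is $1+O(N^{-5})$. In layer $j$, its logarithm is $O(wR+nw^2+N^{-5})=O(\sqrt{c_0})+o(1)$. Choose $c_0$ so that the ratio lies in $[1/2,2]$. These bounds are uniform over the polynomials.

By symmetry, take $x>0$, and let $h$ be her home level. If she is marginal and $\psi^1_j=1$, she knows that arm $2$ is better for her by $\sigma-x\ge\sigma/2$. Playing it forever is then first-best, so she chooses it.

Otherwise, by induction, she has pulled arm $2$ at most once, in period $1$. Relative to the tie $(h,h)$, that coin changes likelihoods by a factor within $1\pm4\sigma$. Her posterior is therefore proportional to the prior weights of the scenarios she has not excluded, multiplied by factors that are

- at least $1/2$ for the tie;
- within $1\pm5\sigma$ for layers above $j$;
- within $[1/3,3]$ for layer $j$.

Let $Z\ge N/2$ be the resulting total weight. Let $P$ and $Q$ be the weights of the scenarios with levels $(h,h+1)$ and $(h,h-1)$, respectively. Put $u(h)=\sum_{j'>j}\omega_{j'}(h)$. Then $u\le M$ and $u(h)-u(h-1)\le1/10$. So the layers above $j$ contribute at most
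$$1/10+10\sigma M\le0.15 \tag{5}$$
to $P-Q$. Also $P+Q\le3M+6$, so for large $N$
$$\sigma(P+Q)/(1-\delta)\le0.02. \tag{6}$$

*Step 3: incentives.* Suppose she pulls arm $2$ at this history. She could instead pull arm $1$, treat its coin and message as if they came from arm $2$, and continue with her original strategy. This gains $x+\sigma(Q-P)/Z$ at once.

In the tie, the deviation leaves the law of her future actions unchanged. In any other state it changes that law by at most $\sigma$ in total variation, and the means of the two arms differ by at most $x+\sigma$. The expected future cost is thus at most $\sigma(x+\sigma)(P+Q)/[Z(1-\delta)]$. Once $\sigma\le(1-\delta)/2$, the net gain is at least
$$\frac x2+\frac\sigma Z\Big(Q-P-\frac{\sigma(P+Q)}{1-\delta}\Big). \tag{7}$$
There are three cases.

1. She is not marginal. Layer $j$ adds at most $3$ to $P$, and $\sigma/Z\le N^{-2}$. By (5) and (6), expression (7) is at least $x/2-4N^{-2}\ge x/4$.
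2. She is marginal and $u(h)>0$. Then $h>10(j+1)$, so $\omega_j(h-1)=1$. Since $\psi_j^1=0$, layer $j$ adds nothing to $P$ and at least $1/3$ to $Q$. By (5) and (6), expression (7) is at least $x/2$.
3. She is marginal and $u(h)=0$. Then $P=0$, and (7) is again at least $x/2$.

Pulling arm $2$ is therefore not optimal. Together with Step 1, this completes the induction. □

*The loss.* Let $j\le M/2$. Each layer has total weight at least $N$, so the layers above $j$ have probability at least $M/(4N)\ge c$. In each of their states, consider the players with $|x|<\sigma/2$ whose home arm has the lower level. They have mass at least $\underline f\sigma/2$. By Lemma 6, all but $N^{-10}$ of them stay home and lose at least $\sigma/2$. Hence
$$L_t\ge c/N^2\qquad\text{for }2\le t\le\lfloor M/2\rfloor n .$$
Since $\lfloor M/2\rfloor n\ge cN^5/\log N$, some $N\le C(T\log T)^{1/5}$ covers the horizon $T$.

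*Full support and strict monotonicity.* Keep $N$ fixed. Mix the prior with weight $\eta$ on the uniform distribution over $\Theta_1\times\Theta_2$, where arm $k$ generates its coins and messages from $\theta_k$. Move each quality by at most $\eta$, within $[1/4,3/4]$, so that each $q_k$ is injective. Order $\Theta_k$ by quality.

Repeat the induction of Lemma 6 for the original diagonal states. Steps 2 and 3 involve finitely many sequences of coins, messages and observations. Leaving aside the uninformative first observation, each has likelihood bounded below in some original state, uniformly over equilibria and small $\eta$. The bounds on the gains from the deviations therefore change by $o(1)(1+|x|)$ as $\eta\to0$, uniformly over equilibria.

Those gains were at least $|x|/4$ in every case. So the prescribed arm remains the only optimal choice, except for players whose $|x|$ is below a threshold that tends to zero. For small $\eta$ their mass is less than $N^{-10}/2$, which is the slack left in Step 1. Thus Lemma 6 and the bound on the loss continue to hold.¹ □

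¹ Equilibria exist in this environment by the usual fixed-point argument. Map each share sequence to the set of share sequences generated by optimal responses to it. There are finitely many signal structures, each with finitely many signals. The correspondence has nonempty convex values and a closed graph in the product topology, so the Kakutani–Fan–Glicksberg theorem applies.
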